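# On the Optimal Cost of Entangling Quantum Devices That Can Lose Their Memory While Networking

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum network node can generate entanglement on the device that stores its data, or on a separate one. We determine what the first choice costs when any adaptive protocol and any error-correcting code may be used. We assume that local operations are perfect and free, that any two devices can be linked, and that the protocol chooses which devices hold its output.

For a link that succeeds with probability $p$, and otherwise erases both devices and reports the loss, an $N$-party GHZ state costs $(c(p)+o(1))N$ link uses in expectation. We give $c(p)$ explicitly and show that $c(p)=p^{-(1/2+o(1))\log_2(1/p)}$ as $p\to0$. The same argument finds an asymptotically optimal strategy for fusing linear cluster states at every $p$.

We then consider depolarizing memories of lifetime $T$ and exponential generation times of rate $\mu_e$ that cannot be interrupted. As $\mu_eT\to0$, a single-device architecture needs $(\mu_eT)^{-(1/2+o(1))\log_2(1/\mu_eT)}$ entangled pairs per node of a large GHZ state. A double-device architecture with a fixed internal transfer rate needs a number bounded independently of $\mu_e$. Finally, for single-qubit devices with interruptible links, we prove a superpolynomial lower bound on the number of devices needed to store one qubit much longer than $T$.

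## 1 Introduction

A distributed quantum computer must both store quantum states and generate entanglement between its nodes. Vardoyan, Skrzypczyk and Wehner [1] compared two ways to combine these functions. In the *single-device* (SD) architecture, one device does both, and its stored qubits decohere while it waits for entanglement. In the *double-device* (DD) architecture, a separate network device does the waiting, and the processor is blocked only during a short transfer. They computed average fidelities of unencoded qubits under a fixed service discipline, and asked whether effort is better spent on a second device or on better memories.

Such an analysis leaves open whether the handicap of the SD design is intrinsic. An SD network could encode its data, discard unlucky states, or sacrifice some devices to shield others. To compare the architectures themselves, we need a lower bound that holds for all protocols.

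This leads to an older problem. A device that waits too long loses everything it holds, so an SD link behaves like a probabilistic gate whose failure destroys its inputs. Such gates suffice for quantum computation at any success probability $p$ [2, 3], but the known constructions have overhead about $p^{-\log_2(1/p)}$. Their minimum overhead was posed as an open problem in [6], and for $p=1/2$ it was bounded but not determined in [4].

We solve this problem and use the solution to compare the architectures. All results assume the free local operations and unrestricted connectivity of Section 3. Our contributions are as follows.

- **An exact cost.** For links with heralded loss, we find the optimal asymptotic cost per node of a GHZ state (Theorem 2). Two qubits per device attain it, and no amount of local memory improves on it.
- **Optimal use of probabilistic gates.** Fusing chains of equal length is asymptotically optimal, as the simulations of [6] suggested. At $p=1/2$, type-I fusion needs $6.475\ldots$ EPR pairs per edge (Proposition 1). For two-dimensional cluster states, we halve the leading exponent of [2] and show that it cannot be lowered further (Proposition 2).
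- **A superpolynomial separation of the architectures.** For depolarizing noise and uninterruptible generation, we determine the SD cost up to a polynomial factor in $1/(\mu_eT)$. The DD cost is bounded independently of $\mu_e$ (Theorem 3).
- **A limit on distributed memories.** If single-qubit devices entangle much more slowly than they decohere, then no network of polynomial size stores a qubit for long, even with interruptible links (Proposition 4).

Section 2 covers related work and background, and Section 3 defines the model. Section 4 introduces the function on which all our bounds rest. Section 5 derives the optimal cost, Section 6 compares the architectures, and Section 7 gives numerical values. Section 8 concludes. Longer proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Related Work

Barrett and Kok [3] and Duan and Raussendorf [2] showed that destructive gates of any success probability can grow large cluster states. The construction of [2] uses about $(2/p)^{2+\log_2(4/p-3)}N\ln N$ attempts for an $N$-site square lattice. Tree-shaped resources reduce the accumulation of errors [7] and permit fault tolerance [8]. The overhead disappears if a protected qubit is kept next to an expendable one [9], which is the principle behind the DD design.

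The closest earlier work concerns strategies for fusing chains. Gross, Kieling and Eisert [4] studied the largest expected length $Q(N)$ obtainable from $N$ EPR pairs. For $p=1/2$ they proved $Q(N)\le N/5+2$, together with a smaller, computer-assisted lower bound. Optimal strategies for small $N$ and general $p$ were computed in [5]. Rohde and Barrett [6] found by simulation that strategies which fuse only equal chains perform alike and beat the others they tested. They left optimality open. To our knowledge, no superpolynomial lower bound in $1/p$ was known.

The ratio of entanglement rate to decoherence rate is known as the link efficiency [10]. The efficiency required by particular distributed codes has been estimated numerically [11]. Our bounds do not depend on a choice of code.

We borrow several ideas. The pairing protocol is that of [6], the passage from chains to lattices follows [2], and counting attempts through losses appears in [4]. Tracking clusters that noise breaks apart goes back to Aharonov and Ben-Or [12]. The merge-and-erode dynamics resembles the Derrida–Retaux model [13], and series like our $Y$ occur in the analysis of congestion control [14]. The new ingredient is an explicit convex function that certifies optimality.

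### 2.2 Quantum background

An *instrument* is a quantum operation with a classical outcome. A device is *wiped* if it is measured and then prepared in a state that depends only on the outcome. The outcome need not be revealed. Conditioned on it, the device is in a product state with everything else.

Depolarizing noise with memory lifetime $T$ acts on a qubit as
$$\mathcal D_t(\rho)=e^{-t/T}\rho+(1-e^{-t/T})\,\mathbb I/2 .$$
Measuring in a random Pauli basis and preparing the observed eigenstate implements $\mathcal D_{T\ln3}$. Hence $\mathcal D_t$ wipes the qubit whenever $t\ge T\ln 3$.

Our target states are the GHZ state $(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$ and graph states of connected graphs [15]. Across any bipartition, their squared Schmidt coefficients are at most $1/2$. A state that is a product across some bipartition therefore has fidelity at most $1/2$ with them.

## 3 Modeling the Architectures

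We have an unlimited supply of devices, initially in a product state. A device may hold any finite number of qubits. Local instruments and classical communication are perfect, instantaneous and free. The only other resource is a *network operation*, which may be applied to any two devices.

A protocol acts adaptively, and $M$ denotes the number of network operations it uses. It outputs one qubit on each of $N$ distinct devices of its choice. Its fidelity $F$ with the target is averaged over all outcomes. We study three kinds of network operation.

**Heralded loss.** With probability $p\in(0,1)$ the two devices receive an EPR pair and are otherwise undisturbed. With probability $q=1-p$ both are wiped. The result is announced.

**SD architecture.** Generation takes a time $W\sim\mathrm{Exp}(\mu_e)$. As in [1], it cannot be interrupted, and the two devices apply no gates while it runs. Each of their qubits undergoes $\mathcal D_W$. They then learn $W$ and receive a perfect EPR pair. Devices that are not blocked suffer no noise, an assumption that only strengthens the lower bounds.

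**DD architecture.** A node consists of a processor and a network device. Network devices are joined by SD links of rate $\mu_e$. As suggested in [1], a *move* into the processor uses an internal SD link of rate $\mu_m$, followed by teleportation. Here $M$ counts remote generations. Our protocol uses two moves for each.

The following definition lets us treat heralded loss and the SD link together.

**Definition 1.** A network operation on devices $u,v$ has *efficiency at most $\eta$* if it is a random mixture, with weights independent of the input state, of three types of branch:

1. *merging* branches, which apply any joint instrument;
2. *local* branches, which apply separate instruments to $u$ and $v$, either of which may be a wipe;
3. *refill* branches, which wipe both devices and then prepare them in any joint state;

and if
$$\Pr[\text{merging}]\le\eta\,\min\{\Pr[u\text{ is wiped}],\ \Pr[v\text{ is wiped}]\}.$$

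The protocol need not learn the branch. Heralded loss has efficiency at most $p/q$ and no refill branches. For an SD link, call the outcomes $W<T\ln3$ merging and the others refill. Its efficiency is then at most
$$\eta_0=\frac{p_0}{1-p_0},\qquad p_0=1-3^{-\mu_eT}. \tag{1}$$

**Clusters.** The *full history* of a run records all branches and all measurement outcomes, including those hidden from the protocol. Operations that overlap in time are ordered by their starting times, and each branch is drawn when its operation starts.

The full history defines a partition of the devices into *clusters*. Initially every device is alone. A merging branch unites the clusters of $u$ and $v$. A wiped device leaves its cluster and becomes a singleton. A refill then joins the two wiped devices into a new cluster. By induction, the state conditioned on the full history is a tensor product over clusters.

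Let $K$ be the size of the largest cluster that ever forms. If $K<N$, the output is a product across some bipartition. Hence $F\le\frac12+\frac12\Pr[K\ge N]$, that is,
$$\Pr[K\ge N]\ge 2F-1. \tag{2}$$

## 4 Waiting Times and the Value of a Cluster

A *chain* of length $a$ is a row of $a$ devices in which neighbors share an EPR pair. Applying the heralded-loss link to the ends of two chains gives
$$(a,b)\longmapsto\begin{cases}a+b&\text{with probability }p,\\ (a-1,\,b-1)&\text{with probability }q.\end{cases} \tag{3}$$

Suppose that two chains of length $a$ are joined after $G_0$ failures. The result has length $2(a-G_0)$. Joining it to an equal partner after $G_1$ failures gives length $4(a-G_0-G_1/2)$, and so on. This suggests the following definitions.

Let $G_0,G_1,\dots$ be independent with $\Pr[G_j=g]=pq^g$ for $g\ge0$, and put $\eta=p/q$. Define
$$Y=\sum_{j\ge0}2^{-j}G_j,\qquad \Phi(a)=\mathbb E\,(a-Y)^+,\qquad y=\Phi(1),\qquad c(p)=\frac{1-y}{2qy}. \tag{4}$$
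Note that $\mathbb EY=2/\eta$ and $0<y<1$. For integers $a$, we also write
$$\psi(a)=\Phi(a)-\Phi(a-1),\qquad h(a)=\Phi(a)-ya .$$

**Lemma 1.** *For all integers $a,b\ge1$,*
$$\Phi(a)=\tfrac p2\,\Phi(2a)+q\,\Phi(a-1), \tag{5}$$
$$p\,\Phi(a+b)+q\,\Phi(a-1)+q\,\Phi(b-1)\le\Phi(a)+\Phi(b), \tag{6}$$
*with equality in (6) when $a=b$. The function $h$ is nondecreasing on the nonnegative integers, with $h(0)=h(1)=0$ and $h(2)=2y/\eta$. Moreover, for integers $m\ge1$,*
$$(1-y)a-2/\eta\le h(a)\le(1-y)a,\qquad h(2^m)\ge y\,\eta^{-m}\,2^{-m(m-3)/2}. \tag{7}$$

*Proof.* Write $Y=G_0+Y'/2$, where $Y'$ is a copy of $Y$ independent of $G_0$. If $G_0=0$, then $(a-Y)^+=\frac12(2a-Y')^+$. Conditioned on $G_0\ge1$, memorylessness shows that $Y-1$ has the original law of $Y$. This proves (5).

The function $\Phi$ is an average of convex functions, so
$$p\,\Phi(a+b)\le\tfrac p2\Phi(2a)+\tfrac p2\Phi(2b),$$
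with equality if $a=b$. Applying (5) to both terms gives (6). An equivalent form of (6) is
$$h(a+b)-h(a)-h(b)\le\frac{\psi(a)+\psi(b)}{\eta}. \tag{8}$$
Taking $a=b=1$ gives $h(2)=2y/\eta$.

Convexity and $\Phi(0)=0$ give $\psi(a)\ge\Phi(a)/a\ge y$, so $h$ is nondecreasing. The first part of (7) follows from $a-\mathbb EY\le\Phi(a)\le a$. Finally, equality in (8) gives
$$\Phi(2a)=2\Phi(a)+2\psi(a)/\eta\ge2\Phi(a)\bigl(1+1/(\eta a)\bigr).$$
Therefore
$$\Phi(2^m)\ge y\,2^m\prod_{j<m}\bigl(1+2^{-j}/\eta\bigr)\ge y\,2^m\bigl(1+\eta^{-m}2^{-m(m-1)/2}\bigr),$$
which is the second part of (7). ∎

Inequality (6) says that no attempt increases the expected total value $\sum\Phi$, and that attempts between equal chains preserve it. The next lemma evaluates $y$.

**Lemma 2.** *(a) Let $d_0=1$ and $d_n=d_{n-1}\,p/\bigl(2(q^{1-2^n}-1)\bigr)$, and put $S(z)=\sum_{n\ge0}(-1)^nd_nz^{2^n}$. Then $S(1)\ne0$ and*
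$$y=1-\frac{2q}{p}\left(1-\frac{S(q)}{S(1)}\right). \tag{9}$$

*(b) As $J=\log_2(1/p)\to\infty$,*
$$\log_2c(p)=\tfrac12J^2+J\log_2J-\bigl(\log_2e-\tfrac12\bigr)J+O(\log^2J). \tag{10}$$

The proof is in Appendix A.

## 5 Formulas for the Optimal Cost

Our first theorem bounds the size of the clusters that any protocol can form.

**Theorem 1.** *Suppose that every network operation has efficiency at most $\eta$, and define $y$ and $h$ with $p=\eta/(1+\eta)$. Let $R$ be the total number of wipes, and $R'$ the number of refill branches. Then, for every protocol and every integer $s\ge2$,*
$$h(s)\,\Pr[K\ge s]\le y\,\mathbb ER+\frac{2y}{\eta}\,\mathbb ER'.$$

For heralded loss, this bound is asymptotically exact.

**Theorem 2.** *Fix $p\in(0,1)$ and consider heralded-loss links.*

*(a) Every protocol that prepares an $N$-party GHZ state or connected graph state with fidelity $F\ge1/2$ satisfies*
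$$\mathbb EM\ge(2F-1)\left(c(p)\,N-\frac1{py}\right).$$

*(b) A protocol with two qubits per device prepares the $N$-party GHZ state exactly, with $\mathbb EM\le c(p)N+O_p(N^{2/3})$.*

### 5.1 Derivation

*Proof of Theorem 1.* Let $V_t$ be the sum of $h(|C|)$ over all clusters $C$ after $t$ network operations. Singletons contribute nothing, so $V_0=0$ and $0\le V_t\le2t$.

Condition on the full history, and consider the next operation, on devices $u$ and $v$. Let $\pi$ and $\pi'$ be its merging and refill probabilities, and let $w_u,w_v$ be its wipe probabilities.

Suppose first that $u$ and $v$ lie in different clusters, of sizes $a$ and $b$. Wiping $u$ changes $V$ by $h(a-1)-h(a)=y-\psi(a)$, and similarly for $v$. A refill adds a further $h(2)$. By (8),
$$\mathbb E\,\Delta V\le\pi\,\frac{\psi(a)+\psi(b)}\eta+w_u\bigl(y-\psi(a)\bigr)+w_v\bigl(y-\psi(b)\bigr)+\pi'h(2).$$
Since $\pi/\eta\le\min\{w_u,w_v\}$ and $\psi\ge0$, this gives
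$$\mathbb E\,\Delta V\le y(w_u+w_v)+\pi'h(2). \tag{11}$$
If $u$ and $v$ lie in the same cluster, merging leaves $V$ unchanged and wiping cannot increase it. So (11) holds in this case too.

Let $\sigma$ be the first time that a cluster has size at least $s$. Summing (11) up to time $\sigma\wedge t$ gives $\mathbb EV_{\sigma\wedge t}\le y\,\mathbb ER+h(2)\,\mathbb ER'$. The left side is at least $h(s)\Pr[\sigma\le t]$. Let $t\to\infty$. ∎

*Proof of Theorem 2(a).* Here $R'=0$ and $\mathbb ER=2q\,\mathbb EM$. Theorem 1 and (2) give $\mathbb EM\ge(2F-1)\,h(N)/(2qy)$. Now apply (7). ∎

For part (b), we use a protocol that stays in the equality case of (6). Fix an integer $L>2/p$. Keep a *pool* of chains with lengths in $\{2,\dots,L-1\}$, and a *main chain*. Both are initially empty.

1. If two pool chains have equal length, make one attempt between them. Otherwise make one attempt between two fresh devices. Chains of length one return to the fresh supply.
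2. When a chain reaches length at least $L$, it is *delivered* and leaves the pool. Make attempts between it and the main chain until one succeeds or one of the two chains is empty. What remains is the new main chain.
3. Repeat until the main chain has length at least $N$.

Appendix B shows that
$$\mathbb EM\le\left(c(p)+\frac1{pL}\right)\frac{N+2L}{1-2/(pL)}+c(p)L^2. \tag{12}$$
Taking $L=\lceil N^{1/3}\rceil$ for large $N$ gives the cost in Theorem 2(b).

To finish, trim the chain to length $N$. Each interior device applies a CNOT between its two qubits and measures the target. After Pauli corrections, the devices hold the GHZ state. Since any protocol needs at least $N-1$ merges, we also obtain $c(p)\ge1$.

### 5.2 Application to probabilistic gates

Rule (3) also describes linear cluster states. It is the rule for type-I fusion when length is counted in edges [4]. It is also the rule for the KLM controlled-$Z$ gate when length is counted in qubits [6].

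**Proposition 1.** *Fix $p\in(0,1)$, and consider all adaptive strategies for combining chains under rule (3).*

*(a) If unit chains are free, the minimum expected number of attempts needed to reach length at least $N$ is $c(p)N+O_p(N^{2/3})$.*

*(b) Starting from $N$ unit chains, the maximum expected length $Q(N)$ of the final chain satisfies*
$$yN-O_p(N^{2/3})\le Q(N)\le yN+2q/p .$$

Both optima are attained, to leading order, by the pairing protocol. The equality case of (6) also explains why the paired strategies of [6] perform alike for these gates.

**Proposition 2.** *Suppose that each device holds one qubit. Suppose also that the network operation is a controlled-$Z$ gate which succeeds with probability $p$, and otherwise wipes both qubits and announces the failure. The minimum expected number of attempts needed to prepare an $N$-site square-lattice cluster state exactly, for $N\ge2$, lies between*
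$$c(p)N-\frac1{py}\qquad\text{and}\qquad O\bigl(c(p)\,p^{-7}N\log N\bigr),$$
*where the implied constant is absolute.*

By (10), both coefficients are $2^{J^2/2+J\log_2J+O(J)}$, compared with $2^{J^2+O(J)}$ in [2]. In particular, no protocol has overhead polynomial in $1/p$. Both propositions are proved in Appendix B.

## 6 Analytical Evaluation

We now compare the architectures. Let $C_{\rm SD}(N)$ and $C_{\rm DD}(N)$ be the infima of $\mathbb EM$ over protocols that prepare the $N$-party GHZ state with fidelity at least $F$. The number of qubits per device is unrestricted.

**Theorem 3.** *Consider the SD and DD models of Section 3, with depolarizing noise and uninterruptible generation. Fix $F\in(1/2,1)$. Let $p_0$ be as in (1), and put*
$$p_1=1-e^{-\mu_eT/24},\qquad p_2=\bigl(1-e^{-\mu_mT/24}\bigr)^2 .$$
*Then*
$$(2F-1)\,p_0\,c(p_0)\le\liminf_{N\to\infty}\frac{C_{\rm SD}(N)}N\le\limsup_{N\to\infty}\frac{C_{\rm SD}(N)}N\le c(p_1),$$
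$$\limsup_{N\to\infty}\frac{C_{\rm DD}(N)}N\le c(p_2).$$
*As $J=\log_2(1/\mu_eT)\to\infty$, both SD limits are $2^{J^2/2+J\log_2J+O(J)}$. The DD bound does not depend on $\mu_e$, and it tends to $1$ as $\mu_mT\to\infty$.*

The proof is in Appendix C, which also extends the lower bound to the composite noise of [1] for devices of bounded size.

Theorem 3 gives an answer to the design question of [1]. For an SD network to keep its cost per node below a large budget $B$, the product $\mu_eT$ must be at least $2^{-(1+o(1))\sqrt{2\log_2B}}$, and a value of this form suffices. Thus, at a fixed budget, the memory lifetime of an SD device must grow in proportion to the remote generation time. The lifetime of a DD device need only keep pace with the move time.

With a polynomial budget, an SD network cannot even entangle many devices.

**Proposition 3.** *In the SD model of Section 3, every protocol satisfies, for all integers $m\ge1$,*
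$$\Pr[K\ge2^m]\le2^{1+m(m-3)/2}\,\eta_0^{\,m-1}\,\mathbb EM .$$
*In particular, fix $\gamma\ge0$ and suppose that $\mathbb EM\le(\mu_eT)^{-\gamma}$. With probability tending to $1$ as $\mu_eT\to0$, every cluster has fewer than $2^{\lfloor\gamma\rfloor+2}$ devices at all times.*

*Proof.* For SD links, $\mathbb ER=2(1-p_0)\mathbb EM$ and $\mathbb ER'=(1-p_0)\mathbb EM$. Theorem 1 therefore gives
$$h(s)\Pr[K\ge s]\le\frac{2y}{\eta_0}\,\mathbb EM. \tag{13}$$
Apply (7) with $s=2^m$. For the last claim, take $m=\lfloor\gamma\rfloor+2$ and note that $\eta_0\sim\mu_eT\ln3$. ∎

So far, SD generation could not be interrupted. Our last result allows interruptions, and hence arbitrary cutoff policies.

Consider $n$ devices, each wiped at the times of an independent Poisson process of rate $\theta$, whether or not it is busy. Each device takes part in at most one link at a time. Links may be started and aborted at will. An active link completes at rate $\mu$, and an arbitrary joint instrument is then applied to its two devices. Local instruments and classical communication remain free.

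This model covers devices with a single storage qubit that consume each EPR pair on arrival. For depolarizing noise $\theta=1/T$, and for dephasing noise $\theta=1/T_2$.

**Proposition 4.** *In this model, suppose that $J=\log_2(\theta/\mu)\ge4$. Encode a qubit across the $n$ devices in any way, run any protocol for time $t$, and decode with any global channel. The entanglement fidelity satisfies*
$$F_e\le\frac12+\frac n2\left(e^{-\theta t/2}+\theta t\,2^{-J^2/2}\right).$$

The proof is in Appendix D. At time $t=(2/\theta)\ln(n/\delta)$, the bound becomes $\frac12+\frac\delta2+n\ln(n/\delta)\,2^{-J^2/2}$. Hence a network with $n\ln n\ll2^{J^2/2}$ loses its qubit within time $O(\theta^{-1}\log n)$, whatever code or purification scheme it uses.

## 7 Numerical Observations

The series in (9) converges very quickly. It gives the following values.

| $p$ | Yield $y$ | Unit chains per unit of final length, $1/y$ | Attempts per node, $c(p)$ |
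|---|---|---|---|
| $1/2$ | $0.154438$ | $6.475$ | $5.475$ |
| $1/4$ | $9.38\times10^{-3}$ | $106.6$ | $70.4$ |
| $1/10$ | $6.10\times10^{-5}$ | $1.64\times10^4$ | $9.11\times10^3$ |

The first row replaces the bound of five EPR pairs per edge in [4] with the exact asymptotic value. The last row shows that the cost is already severe at moderate $p$. An ideal protected memory would need only $1/p=10$ attempts per node there.

## 8 Conclusion

We determined the exact asymptotic cost of entangling devices that are erased by heralded link failures. A single convex function gives both the optimal protocol and a bound on every other protocol. It also shows that, for slow and uninterruptible links with depolarizing memories, no encoding or scheduling brings the SD cost within a polynomial factor of the DD cost.

Several questions remain. For depolarizing noise, we determine the SD cost only up to a polynomial factor. Theorem 3 does not cover multi-qubit devices that can pause generation to correct errors, nor memories that suffer only amplitude damping. Our protocols use unrestricted connectivity and perfect local gates, and the optimal cost may be larger without them. Finally, we do not prove an upper bound that matches Proposition 4. The constructions of [7, 8] are a natural starting point.

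## A Proof of Lemma 2

### A.1 The series

The linear function $a-2q/p$ satisfies recursion (5). Hence so does
$$r(a)=\Phi(a)-a+2q/p=\mathbb E(Y-a)^+ ,$$
which is bounded on the nonnegative integers and has $r(0)=2q/p$.

Since $d_n/d_{n-1}\to0$, the series $S$ converges absolutely on $[0,1]$. The bounded function $g(a)=S(q^a)$ also satisfies (5), because
$$g(a)-q\,g(a-1)=\sum_{n\ge1}(-1)^nd_n\bigl(1-q^{1-2^n}\bigr)q^{a2^n}=\frac p2\sum_{n\ge1}(-1)^{n-1}d_{n-1}q^{a2^n}=\frac p2\,g(2a).$$

A bounded solution of (5) that vanishes at $0$ vanishes identically, since $p/2+q<1$. As $g(a)/q^a\to1$, the function $g$ is not identically zero. Therefore $g(0)=S(1)\ne0$, and $r=(2q/p)\,g/S(1)$. Evaluating at $a=1$ gives (9).

### A.2 The asymptotics

Put $A(m)=(e/m)^m\,p^m\,2^{m(m-1)/2}$. For any $m=J+O(\log J)$,
$$\log_2A(m)=-\tfrac12J^2-J\log_2J+\bigl(\log_2e-\tfrac12\bigr)J+O(\log^2J).$$
We bound $y$ on both sides by quantities of this form, up to factors $2^{O(\log^2J)}$. Since $\log_2c(p)=\log_2(1/y)+O(1)$ as $p\to0$, this proves (10).

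*Upper bound.* Let $m=\lceil J\rceil$. We have $(1-Y)^+\le e^{m(1-Y)}$. For $x>0$,
$$\mathbb Ee^{-xG_j}=\frac p{1-qe^{-x}}\le p\left(1+\frac1x\right).$$
Use this with $x=m2^{-j}$ for $j<m$, and bound the remaining factors by $1$. Then
$$y\le A(m)\prod_{j<m}\bigl(1+m2^{-j}\bigr)\le A(m)\,2^{O(\log^2m)}.$$

*Lower bound.* Let $m$ be the least integer with $m\ge4$ and $p2^m\ge4m$. For small $p$, we have $m=J+O(\log J)$ and $p2^m<8m$.

Realize $G_j$ as $\lfloor E_j/\ln(1/q)\rfloor$, where the $E_j$ are independent unit exponentials. Since $\ln(1/q)\ge p$, we have $Y\le\sum_jU_j$, where $U_j=E_j/(p2^j)$ is exponential with rate $p2^j$.

The tail $\sum_{j\ge m}U_j$ has mean at most $1/(2m)$. So it is at most $1/m$ with probability at least $1/2$.

For the first $m$ terms, let $x=1-2/m$ and $\Delta=\{u\in\mathbb R_{\ge0}^m:\sum_ju_j\le x\}$. This simplex has volume $x^m/m!$. Under its uniform distribution, each coordinate has mean at most $1/m$. By Jensen's inequality,
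$$\Pr\Bigl[\sum_{j<m}U_j\le x\Bigr]=p^m2^{m(m-1)/2}\int_\Delta e^{-\sum_jp2^ju_j}\,du\ \ge\ p^m2^{m(m-1)/2}\,\frac{x^m}{m!}\,e^{-8}.$$

The two events are independent, and together they imply $1-Y\ge1/m$. Using $x^m\ge1/16$ and $m!\le e\sqrt m\,(m/e)^m$, we obtain $y\ge A(m)/(32e^9m^{3/2})$. ∎

## B Analysis of the Pairing Protocol

### B.1 Proof of bound (12)

The number of pool chains increases only after an attempt on fresh devices. Such an attempt is made only when all pool lengths are distinct. So the pool always has fewer than $L$ chains, with total length less than $L^2$. Delivered chains have lengths in $[L,2L)$.

Truncate the protocol after $t$ attempts. Let $M'$ and $M''$ count the attempts in steps 1 and 2, and let $f$ count the failures in step 2. Let $B$ be the total length of the delivered chains at their times of delivery. All these quantities are bounded.

Each delivery accounts for at most one success in step 2, and there are at most $B/L$ deliveries. Thus
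$$\mathbb EM''\le\frac{\mathbb EB}{pL},\qquad \mathbb Ef=q\,\mathbb EM''. \tag{14}$$
The main chain and any chain currently being attached have total length $B-2f\le N+2L$. Combining this with (14) gives
$$\mathbb EB\le\frac{N+2L}{1-2/(pL)}.$$

Let $H$ be the sum of $h$ over the pool chains and over the delivered chains at their times of delivery. An attempt in step 1 involves equal lengths. By Lemma 1 it preserves $\sum\Phi$ in expectation, while it removes $2q$ units of length in expectation. It therefore increases $H$ by exactly $2qy$ in expectation. By (7),
$$2qy\,\mathbb EM'=\mathbb EH\le(1-y)\bigl(\mathbb EB+L^2\bigr),$$
so $\mathbb EM'\le c(p)(\mathbb EB+L^2)$. Add the bound on $\mathbb EM''$ and let $t\to\infty$ to obtain (12). ∎

### B.2 Proof of Proposition 1

For part (a), the upper bound is (12). By (6), any attempt increases $\sum h$ by at most $2qy$ in expectation. The stopping argument of Theorem 1 then shows that at least $h(N)/(2qy)\ge c(p)N-1/(py)$ attempts are needed in expectation.

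For part (b), inequality (6) makes $\sum\Phi$ a bounded supermartingale with initial value $yN$. A chain of length $a$ satisfies $a\le\Phi(a)+2q/p$, which gives the upper bound.

For the lower bound, run steps 1 and 2 on the $N$ unit chains until step 1 is no longer possible. The sum of $\Phi$ over the supply, the pool and the delivered chains is a martingale. At the end, the supply holds at most one chain, so $\mathbb EB\ge yN-L^2-1$. By (14), the main chain has expected length at least $(1-2/(pL))\,\mathbb EB$.

Attach the at most $L$ remaining chains as in step 2. Each reduces the expected length by at most $2q/p$. Now take $L=\lceil N^{1/3}\rceil$. ∎

### B.3 Proof of Proposition 2

The gate has efficiency at most $p/q$ and no refill branches, so the proof of Theorem 2(a) gives the lower bound.

For the upper bound, we use two rules for graph states, each valid up to local Clifford corrections [15]. A $Z$ measurement deletes a vertex. A $Y$ measurement on a vertex with exactly two neighbors, which are nonadjacent, deletes it and joins them.

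Regard a linear cluster of $2a$ qubits as a chain of length $a$. After a failed gate between two chain ends, measure the neighbor of each wiped qubit in the $Z$ basis. This realizes rule (3).

A unit chain now costs $1/p$ attempts in expectation, and each step of the protocol uses at most two new unit chains. By (12) with $L=\lceil4/p\rceil$, and since $c(p)\ge1$, a chain of length $\ell$ costs $O\bigl(c(p)\,p^{-1}(\ell+p^{-2})\bigr)$ attempts.

Set $\ell=\lceil p^{-1}\ln(4N)\rceil$. Following [2], form a star by attaching four such chains to a central qubit, and start again if any of the four gates fails. This takes $p^{-4}$ tries in expectation. Build $N$ stars, one for each lattice site.

For each of the at most $2N$ lattice edges, make up to $\ell$ attempts between the corresponding arms. All edges succeed with probability at least $1-2Nq^\ell\ge1/2$. Otherwise, restart.

Finally, delete unused arms by $Z$ measurements and contract the connecting paths by $Y$ measurements. The expected cost is $O\bigl(c(p)\,p^{-5}N(\ell+p^{-2})\bigr)=O\bigl(c(p)\,p^{-7}N\log N\bigr)$. ∎

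## C Proof of Theorem 3

*Lower bound.* Combine (13) at $s=N$ with (2) and (7), taking $y$ and $h$ at $p=p_0$:
$$\mathbb EM\ge(2F-1)\,\frac{\eta_0}{2y}\left((1-y)N-\frac2{\eta_0}\right)=(2F-1)\left(p_0\,c(p_0)\,N-\frac1y\right).$$

*SD upper bound.* We simulate a heralded-loss link. The quantum Gilbert–Varshamov bound [16] provides long stabilizer codes of positive rate and relative distance $\delta$ whenever $H_2(\delta)+\delta\log_23<1$. This holds for $\delta=0.17$. So, for every large $\nu$, there is a code of length $\nu$ that encodes two qubits and corrects all errors of weight at most $\nu/12$.

Before each generation, both devices encode their memory. If $W\le T/24$, they decode and keep the new EPR pair. Otherwise they reset and announce a failure. The success probability is $p_1$.

When $W\le T/24$, each physical qubit independently suffers a nontrivial Pauli error with probability at most $1/32$. By Hoeffding's inequality, each decoding fails with probability at most $e^{-\nu/200}$.

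Run the protocol of Theorem 2(b) with this link. Its decisions about attempts depend only on the waiting times, so $\mathbb EM\le c(p_1)N+O(N^{2/3})$. The probability that any decoding fails is at most $2e^{-\nu/200}\,\mathbb EM$. This is below $1-F$ for a suitable $\nu=O\bigl(\log(\mathbb EM/(1-F))\bigr)$.

*DD upper bound.* Two empty network devices generate an EPR pair while the processors remain unblocked. All four devices then encode what they hold, and each node runs its internal link.

If both internal links finish within time $T/24$, the devices decode, and the two halves of the pair are teleported into the processors. Otherwise the devices reset and announce a failure. This is a heralded-loss link with parameter $p_2$, up to a decoding error of at most $4e^{-\nu/200}$. We conclude as before.

*Asymptotics.* Both $p_0$ and $p_1$ are $\Theta(\mu_eT)$ as $\mu_eT\to0$. Shifting $J$ by a constant changes (10) by $O(J)$, which gives the stated SD scaling. Finally, $1-y\le\mathbb EY=2q/p$ implies $1\le c(p)\le1/(py)$ and $y\to1$ as $p\to1$. Hence $c(p_2)\to1$ as $\mu_mT\to\infty$. ∎

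*Composite noise.* Suppose instead that each device has at most $k$ qubits, subject to the damping and dephasing noise of [1] with $T_2<2T_1$. Put $1/T_\varphi=1/T_2-1/(2T_1)$.

The dephasing part measures each qubit in the $Z$ basis with probability $1-e^{-W/T_\varphi}$. Both devices are therefore wiped unless $W$ is less than the maximum of $2k$ independent exponentials of mean $T_\varphi$. That event has probability at most $p_\varphi=\mu_eT_\varphi(1+\ln2k)$.

A refill branch may also be counted as a merging branch, so we can raise the merging probability to exactly $p_\varphi$. Thus, whenever $p_\varphi<1$, the lower bound holds with $p_\varphi$ in place of $p_0$.

## D Proof of Proposition 4

Let the encoded qubit be maximally entangled with a reference system. Track clusters as in Section 3, treating each link completion as a merge. Initially all devices lie in one *marked* cluster, together with the reference. A cluster that merges with the marked one becomes marked.

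Let $a_t$ be the number of devices in the marked cluster. If $a_t=0$, the reference is in a product state with the network, conditioned on the full history. The fidelity after any decoding is then at most $1/2$. Hence
$$F_e\le\tfrac12+\tfrac12\Pr[a_t\ge1].$$

Put $\eta=\mu/\theta$, $m=\lfloor J\rfloor-1$ and $s=2^m\le1/(2\eta)$. Let $\sigma$ be the first time that an unmarked cluster has size at least $s$.

*Large unmarked clusters are rare.* Let $V_t$ be the sum of $h$ over the unmarked clusters, with $p=\eta/(1+\eta)$. By (8), an active link between distinct unmarked clusters of sizes $a$ and $b$ contributes at most $\theta(\psi(a)+\psi(b))$ to the drift of $V$. Other links contribute at most zero.

The wipes of a device in an unmarked cluster of size $a$ contribute $\theta(y-\psi(a))$. Each device is in at most one link, so the total drift is at most $\theta yn$. By optional stopping and (7),
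$$\Pr[\sigma\le t]\le\frac{\theta ynt}{h(2^m)}\le n\theta t\,2^{-mJ+m(m-3)/2}\le n\theta t\,2^{-J^2/2}.$$
The last step uses
$$mJ-\frac{m(m-3)}2=\frac{J^2}2-\frac{(J-m)^2}2+\frac{3m}2,$$
together with $0<J-m<2$ and $m\ge3$.

*Without them, the marked cluster shrinks.* Before time $\sigma$, the size $a_t$ decreases by one at rate $\theta a_t$. It increases by less than $s$ at a rate of at most $\mu a_t$. Its drift is therefore at most $(\mu s-\theta)a_t\le-\theta a_t/2$.

It follows that $e^{\theta(t\wedge\sigma)/2}a_{t\wedge\sigma}$ is a supermartingale, and so
$$\Pr[a_t\ge1,\ \sigma>t]\le ne^{-\theta t/2}.$$
Adding the two probability bounds proves the proposition. ∎
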